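# How much independence do infinite-channel convolutional Stable networks need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian process limit of wide neural networks (NNs) assumes that the parameters have finite variance and are independent. Bracale et al. (2021) dropped the first assumption for deep convolutional NNs and obtained an $\alpha$-Stable limit as the number $C$ of channels grows. We determine how far the second can be weakened, by requiring only that any $k$ parameters be independent. If $\alpha<1$, the limit holds at every depth as soon as $k\to\infty$. If $1\le\alpha\le2$ and there are $L\ge3$ layers, it holds for all admissible activations if and only if $k$ eventually reaches an explicit integer, which exceeds the total number of parameters in the first $L-2$ layers. One unit below this integer, we construct networks whose output diverges. For $1<\alpha<2$ we also prove lower bounds of order $C^{\alpha-1}$ for the sign activation and $(\log C)^\alpha$ for tanh. Both are sharp when $L=3$.

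## 1 Introduction

A NN with random parameters is a random function of its input. With independent parameters of finite variance it approaches a Gaussian process as the width grows. This was shown by Neal (1996) for shallow NNs, by Matthews et al. (2018) for deep NNs, and by Novak et al. (2019) and Garriga-Alonso et al. (2019) for convolutional NNs (CNNs). Bracale et al. (2021) singled out two hypotheses behind these results: i) finite variance; ii) independent and identically distributed (iid) parameters. They removed i) for deep CNNs (DCNNs), whose limit is then $\alpha$-Stable. For fully connected NNs, the Stable theory also covers convergence rates (Favaro et al., 2023), domains of attraction (Jung et al., 2023), faster growing activations (Bordino et al., 2023) and functional limits (Soto, 2024). Hypothesis ii) has been relaxed for structured forms of dependence inside a layer (Tsuchida et al., 2019; Lee et al., 2023; Nait Saada et al., 2024).

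Here we keep the Stable marginals and weaken ii) to $k$-wise independence, with $k=k(C)$. We show that: i) for $\alpha<1$ any diverging $k$ suffices; ii) for $\alpha\ge1$ and depth $L\ge3$ there is a critical value of $k$, which we find exactly and which is a positive fraction of all parameters when $L\ge4$; iii) for $\alpha\ge1$ and $L\ge3$ a slowly diverging $k$ fails for every bounded non-constant activation, with explicit rates for sign and tanh. So the amount of independence needed depends on the tails, and very heavy tails need almost none.

The closest results concern sums and Boolean functions. No fixed $k$ yields the central limit theorem (Pruss, 1998). A large fixed $k$ approximately preserves the law of a weighted sum of signs (Diakonikolas et al., 2010) or of Stable variables (Kane et al., 2010). Benjamini et al. (2012, Theorem 16) proved that a majority of $C$ majorities, on disjoint blocks of $C$ bits, retains its limit law when $k/C\to\infty$ but not when $k=C-1$. This is a finite-variance Boolean analogue of our result for the sign activation at $L=3$, and we use their idea that small biases of the inner units accumulate. To our knowledge, the transition at $\alpha=1$, the rates for Stable weights and the exact critical value are new, the last one also for Gaussian networks.

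Section 2 fixes notation and Section 3 describes the model. Section 4 states the results, and Section 5 discusses what remains open. All proofs are in the supplementary materials (SM).

## 2 Notation and definitions

We write $[n]=\{1,\dots,n\}$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. The tensor of ones is $\mathbf 1$, the Frobenius product is $\langle\cdot,\cdot\rangle$, and the entrywise product is $\odot$. Scalar functions act entrywise. The law $\mathrm{St}(\alpha,\sigma)$ has characteristic function $e^{-\sigma^\alpha|t|^\alpha}$. A family is *$k$-wise independent* if any $k$ or fewer of its members are independent. The letters $A$ and $a$ denote positive constants that do not depend on $C$ and may change from line to line. For $\alpha\ge1$ we set
$$\Lambda_C=C^{1-1/\alpha}\quad(\alpha>1),\qquad \Lambda_C=\log C\quad(\alpha=1).$$

## 3 Stable convolutional networks with limited independence

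**DCNN with $K$ inputs.** Fix $K$ inputs with $C_0$ channels each. Let $I_l$ be the finite set of pairs (spatial position, input) at layer $l$, and let $G_l$ be the set of filter offsets. For $f\in\mathbb R^{I_{l-1}}$ and $g\in G_l$, define $f_{\star g}\in\mathbb R^{I_l}$ as follows. Its entry $p$ is the entry of $f$ that $p$ reads through the offset $g$, or $0$ if that location is padding. With $x_{c'}\in\mathbb R^{I_0}$ the input channels, the network of Bracale et al. (2021) is
$$
\begin{aligned}
f^{(1)}_c&=\sum_{c'\in[C_0],\,g\in G_1}W^{(1)}_{c,c',g}\,(x_{c'})_{\star g}+b^{(1)}_c\mathbf 1,\\
f^{(l)}_c&=C^{-1/\alpha}\sum_{c'\in[C],\,g\in G_l}W^{(l)}_{c,c',g}\,\phi\big((f^{(l-1)}_{c'})_{\star g}\big)+b^{(l)}_c\mathbf 1,\qquad 2\le l\le L,
\end{aligned}\tag{1}
$$
for $c\in[C]$. The *row* $(l,c)$ consists of $W^{(l)}_{c,\cdot,\cdot}$ and $b^{(l)}_c$. Its length is $R_1=C_0|G_1|+1$ if $l=1$, and $R_l=C|G_l|+1$ otherwise. The first $l$ layers contain $N_l=C(R_1+\dots+R_l)$ parameters, with $N_0=0$.

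**Assumptions.** Fix $0<\alpha\le2$ and $\sigma_w,\sigma_b>0$. Let $\mathbb P$ be the law under which all parameters are independent, the weights being $\mathrm{St}(\alpha,\sigma_w)$ and the biases $\mathrm{St}(\alpha,\sigma_b)$.

- **H1)** The law $Q$ of the parameters belongs to $\mathcal Q_C(k)$, the set of laws whose marginals of dimension at most $k$ agree with those of $\mathbb P$.
- **H2)** $\phi$ has finitely many discontinuities, and $|\phi(s)|\le A(1+|s|^\beta)$ for some $0<\beta<1$.
- **H3)** There are $p_l\in I_l$, $l\in[L]$, such that $p_{l+1}$ reads $p_l$ for each $l<L$, and the input patch read by $p_1$ has no zero entry.

H2 is the hypothesis of Bracale et al. and is in force throughout. H3 ensures that no hidden parameter is idle. It is used only for lower bounds.

**The limit.** Let $q^{(1)}$ be the law of $f^{(1)}_1$ under $\mathbb P$. Define Stable laws $q^{(l)}$ on $\mathbb R^{I_l}$ by
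$$\int e^{\mathrm i\langle t,f\rangle}q^{(l)}(\mathrm df)=\exp\Big\{-\sigma_b^\alpha|\langle t,\mathbf 1\rangle|^\alpha-\sigma_w^\alpha\sum_{g\in G_l}\int|\langle t,\phi(f_{\star g})\rangle|^\alpha q^{(l-1)}(\mathrm df)\Big\}.\tag{2}$$
Theorem 2 of Bracale et al. (2021) states that, under $\mathbb P$ and as $C\to\infty$,
$$(f^{(L)}_1,\dots,f^{(L)}_m)\overset d\to (q^{(L)})^{\otimes m}\qquad\text{for every fixed }m.\tag{3}$$
We call a sequence $k=k(C)$ *sufficient* at depth $L$ if (3) holds under every sequence of laws $Q_C\in\mathcal Q_C(k(C))$.

## 4 Main theorems: critical orders of independence

For $L\ge2$ define
$$k^*_L(C)=N_{L-2}+2R_{L-1}+2 .$$
This is a constant for $L=2$, of order $C$ for $L=3$, and of order $C^2$ for $L\ge4$. With equal filter sizes and $L\ge3$, it is asymptotically a fraction $(L-3)/(L-2)$ of all the parameters entering (3).

**Theorem 1** [SM A]. *Let $L\ge2$ and $k\to\infty$. Then $k$ is sufficient if $\alpha<1$, or if $k\ge k_L^*$ for all large $C$.*

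The condition $k\to\infty$ cannot be dropped (SM A.2). Our main result shows that, for $\alpha\ge1$, the bound $k_L^*$ cannot be lowered by a single unit. Let $C_b(\mathbb R)$ be the space of bounded continuous functions with the uniform norm.

**Theorem 2** [SM B]. *Let $1\le\alpha\le2$ and $L\ge3$, assume H3, and let $\mathcal C\subset\mathbb N$ be infinite. For every $\phi$ in a dense $G_\delta$ subset of $C_b(\mathbb R)$, there are $C_n\to\infty$ in $\mathcal C$ and laws $Q_n\in\mathcal Q_{C_n}(k_L^*(C_n)-1)$ such that*
$$Q_n\big(|f^{(L)}_{1,p_L}|>n\big)>1-1/n .$$
*Moreover, the parameters of any $L-1$ of the $L$ layers have the same joint law under $Q_n$ as under $\mathbb P$.*

**Corollary.** *Let $1\le\alpha\le2$ and $L\ge3$, and assume H3. A sequence $k$ is sufficient for all activations satisfying H2 if and only if*
$$k(C)\ge N_{L-2}+2C|G_{L-1}|+4\qquad\text{for all large }C.$$

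The activations of Theorem 2 oscillate on very fine scales. The transition at $\alpha=1$ also occurs for ordinary activations.

**Theorem 3** [SM C]. *Let $L\ge3$ and assume H3.*

*i) Let $1\le\alpha\le2$, and let $\phi$ be bounded and not almost everywhere constant. Then some sequence $k\to\infty$ is not sufficient.*

*ii) Let $1\le\alpha<2$ and $\phi=\mathrm{sign}$. Every sufficient $k$ satisfies $k/C^{\alpha-1}\to\infty$ if $\alpha>1$, and $k/\log C\to\infty$ if $\alpha=1$. For $L=3$ the converse holds.*

*iii) Let $1<\alpha<2$ and $\phi=\tanh$. There are $0<a<A$ such that every sufficient $k$ eventually satisfies $k\ge a(\log C)^\alpha$, while for $L=3$ every $k\ge A(\log C)^\alpha$ is sufficient.*

The mechanism is as follows. For $\alpha<2$, a channel receives a few large weights and many small ones. The large weights need little independence. For $\alpha<1$ the small weights are negligible even in absolute value. For $\alpha\ge1$ their total absolute size is of order $\Lambda_C$, so their contributions must cancel. Cancellation can be certified on pairs of terms, and a pair involves exactly $k_L^*$ parameters.

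To prevent cancellation, we align the signs of the last weights with a small, fast oscillation of $\phi$. The main step is to show that the phase of this oscillation can be slightly modified so that it becomes *exactly* uniform whenever any one parameter feeding it is left unobserved.

**Readout on positions.** By continuity, the positive results pass to every linear readout over positions. The lower bounds already hold for the readout that selects one position. The value $k_L^*$ depends on the filter sizes, but not on the number of positions or inputs.

## 5 Conclusions

We found the exact order of independence needed by the infinite-channel limit theorem of Bracale et al. (2021), for every $\alpha\in(0,2]$ and every depth $L\ge2$. Theorem 2 also shows that conditions on each layer separately cannot replace a hypothesis on their joint law. Two questions remain. Firstly, our lower bounds for sign and tanh hold at every depth $L\ge3$, but we match them only for $L=3$. Secondly, the activations of Theorem 2 come from a Baire category argument, and we do not know the critical order for the class of Lipschitz activations.

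# SUPPLEMENTARY MATERIALS

## SM: Stable random variables

We use the following standard facts (Samorodnitsky and Taqqu, 1994, Chapter 1). The law $\mathrm{St}(\alpha,\sigma)$ has a smooth, positive density that is strictly decreasing on $(0,\infty)$. For sums of independent variables, the values of $\sigma^\alpha$ add. If $W\sim\mathrm{St}(\alpha,\sigma_w)$, $\alpha<2$ and $\gamma>\alpha$, then for all $u>0$
$$P(|W|>u)\le Au^{-\alpha},\qquad E|W|^\gamma 1\{|W|\le u\}\le Au^{\gamma-\alpha}.\tag{4}$$
In particular, $E\min(1,X^2)\le A\sigma^\alpha$ for $X\sim\mathrm{St}(\alpha,\sigma)$, with $A$ independent of $\sigma$.

Let $1\le\alpha\le2$ and let $V_c$ be iid copies of $|W|$. Then $C^{-2/\alpha}\sum_{c\le C}V_c^2$ is tight, and
$$\frac{C^{-1/\alpha}}{\Lambda_C}\sum_{c\le C}V_c\overset p\to\mu,\qquad \frac C{\Lambda_C}E\sin(tC^{-1/\alpha}V_1)\to\mu t .\tag{5}$$
For $\alpha>1$ this holds with $\mu=EV_1$, by the law of large numbers and dominated convergence. For $\alpha=1$ it holds with $\mu=2\sigma_w/\pi$, by truncating the Cauchy law.

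## SM: some useful inequalities

Let $e_j$ denote the $j$-th elementary symmetric polynomial. Part c) below is a variant of a lemma of Kane et al. (Lemma 2.4 in arXiv:0811.3648). Its proof follows their splitting into large and small terms.

**Lemma 1.**

*a) If $|1+z_i|\le1$ for all $i$, and at most $N$ of the $z_i$ are nonzero, then*
$$\Big|\prod_i(1+z_i)-\sum_{j<d}e_j(z)\Big|\le2^d\binom Nd .$$

*b) If the variables $\xi_j1\{|\xi_j|\le1\}$ are pairwise orthogonal, then*
$$E\min\Big(1,\big(\textstyle\sum_j\xi_j\big)^2\Big)\le v:=\sum_jE\min(1,\xi_j^2).$$

*c) If the $\xi_j$ are symmetric and $2d$-wise independent, then, with the same $v$,*
$$\Big|Ee^{\mathrm i\sum_j\xi_j}-\prod_jEe^{\mathrm i\xi_j}\Big|\le6\cdot2^{-d}e^{27v}.$$

*Proof.* a) For $s\in[0,1]$ we have $|1+sz_i|\le1$. Hence the $d$-th derivative of $s\mapsto\prod_i(1+sz_i)$ has modulus at most $d!\,2^d\binom Nd$. Apply Taylor's formula.

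b) Put $S=\sum_j\xi_j1\{|\xi_j|\le1\}$ and $N=\#\{j:|\xi_j|>1\}$. Then $\min(1,(\sum_j\xi_j)^2)\le N+S^2$, and $E(N+S^2)=v$.

c) Keep $S$ and $N$, and put $z_j=(e^{\mathrm i\xi_j}-1)1\{|\xi_j|>1\}$. Then $e^{\mathrm i\sum\xi_j}=e^{\mathrm iS}\prod_j(1+z_j)$. By a), this differs from
$$\Pi=\sum_{j<d}\frac{(\mathrm iS)^j}{j!}\cdot\sum_{j<d}e_j(z)$$
by at most $\epsilon_1+\epsilon_2+\epsilon_1\epsilon_2$, where $\epsilon_1=|S|^d/d!$ and $\epsilon_2=2^d\binom Nd$.

Each of $\Pi,\epsilon_1^2,\epsilon_2^2$ is a sum of bounded functions of at most $2d$ variables. Its mean may therefore be computed under full independence, where
$$E\epsilon_1^2\le\binom{2d}d16^{-d}E\cosh(4S)\le4^{-d}e^{27v},\qquad E\epsilon_2^2\le4^{-d}E\,25^N\le4^{-d}e^{24v}.$$
Here we used $\cosh4x\le1+27x^2$ on $[-1,1]$, and $4^d\binom Nd\le5^N$. By Cauchy–Schwarz, the mean error is at most $3\cdot2^{-d}e^{27v}$ under each of the two laws. ∎

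We also use two direct consequences of the definitions.

- *Conditioning.* If $Q\in\mathcal Q_C(k)$ and we condition on $j$ parameters of layer $l$, then the conditional law of the earlier layers is almost surely in $\mathcal Q_C(k-j)$.
- *Uniformity.* If $k$ is sufficient, then (3) holds uniformly over $\mathcal Q_C(k)$ and over the choice of $m$ distinct channels. Indeed, the sequence $Q_C$ is arbitrary, and $\mathcal Q_C(k)$ is invariant under permutations of the rows of a layer.

## SM A

Here we prove Theorem 1 for $\alpha<2$. The Gaussian case is in SM A.1. Fix $\gamma\in(\alpha,2]$ with $\beta\gamma<\alpha$, taking $\gamma\le1$ if $\alpha<1$. For $l\ge2$, $g\in G_l$, $p\in I_l$ and $\varepsilon>0$, put
$$w_c=C^{-1/\alpha}W^{(l)}_{1,c,g}1\{|W^{(l)}_{1,c,g}|\le\varepsilon C^{1/\alpha}\},\qquad Y_c=\phi\big((f_c^{(l-1)})_{\star g}\big)_p,\qquad S_\varepsilon=\sum_{c\le C}w_cY_c .$$
By (4), $\sum_cE|w_c|^\gamma\le A\varepsilon^{\gamma-\alpha}$. We say that *small weights are negligible* at depth $l$ if, for all $g$ and $p$,
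$$\lim_{\varepsilon\to0}\limsup_{C\to\infty}\sup_{Q\in\mathcal Q_C(k)}E_Q\min(1,S_\varepsilon^2)=0.\tag{6}$$
We need three lemmas.

- **L1)** If $k\ge k_l^*$ eventually, then (6) holds.
- **L2)** If $\alpha<1$ and $k\ge R_1+l-1$ eventually, then (6) holds.
- **L3)** Suppose that $k\to\infty$, that (6) holds, and that $k-j$ is sufficient at depth $l-1$ for every fixed $j$. Then $k$ is sufficient at depth $l$.

### Proof of L1

Under $\mathbb P$ and given the earlier layers, $f^{(l)}_{c,p}$ is $\mathrm{St}(\alpha,\sigma)$ with
$$\sigma^\alpha=\sigma_b^\alpha+\frac{\sigma_w^\alpha}C\sum_{c',g}\big|\phi\big((f^{(l-1)}_{c'})_{\star g}\big)_p\big|^\alpha .$$
Thus $E|f^{(l)}_{c,p}|^{\beta\gamma}\le A(1+E\sigma^\alpha)$. By H2 and induction on the layer, $\sup_CE_{\mathbb P}|Y_c|^\gamma<\infty$.

The pair $(w_cY_c,w_{c'}Y_{c'})$ depends on two weights of layer $l$, two rows of layer $l-1$, and the first $l-2$ layers. These are $k_l^*$ parameters, so the pair has the same law under $Q$ as under $\mathbb P$. By symmetry of the weights, Lemma 1b) applies and gives
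$$E_Q\min(1,S_\varepsilon^2)\le\sum_cE_{\mathbb P}|w_cY_c|^\gamma\le A\varepsilon^{\gamma-\alpha}.\qquad∎$$

### Proof of L2

We show by induction that $E_Q|\phi(f^{(l)}_{c,p})|^\gamma$ is bounded uniformly over $C$ and $Q\in\mathcal Q_C(R_1+l-1)$. This is clear for $l=1$.

Assume it for $l-1$. Conditioning on one weight gives $E_Q|w_cY_c|^\gamma\le AE|w_c|^\gamma$. Since $\gamma\le1$,
$$E_Q|S_\varepsilon|^\gamma\le A\varepsilon^{\gamma-\alpha}\qquad\text{for every }\varepsilon>0,$$
which gives (6). Now take $\varepsilon=u$. By (4), the probability that the bias or some rescaled weight of the row exceeds $u$ in modulus is at most $Au^{-\alpha}$. Markov's inequality then gives
$$Q\big(|f^{(l)}_{c,p}|>(|G_l|+1)u\big)\le Au^{-\alpha}.$$
As $\beta\gamma<\alpha$, H2 completes the induction. ∎

### Proof of L3

Let $\bar{\mathbb P}$ be the law under which the $f_c^{(l-1)}$ are iid with law $q^{(l-1)}$, and the parameters of layer $l$ are independent of them and of each other. Fix $t_1,\dots,t_m\in\mathbb R^{I_l}$ and put $B=\exp\{\mathrm i\sum_ib^{(l)}_i\langle t_i,\mathbf 1\rangle\}$. Under $\bar{\mathbb P}$, the characteristic function of the first $m$ channels is
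$$EB\cdot\Big(\int\exp\Big\{-\frac{\sigma_w^\alpha}C\sum_{i,g}|\langle t_i,\phi(f_{\star g})\rangle|^\alpha\Big\}q^{(l-1)}(\mathrm df)\Big)^C .$$
By dominated convergence and (2), it tends to that of $(q^{(l)})^{\otimes m}$.

The computation in L1 shows that small weights are also negligible under $\bar{\mathbb P}$. It therefore suffices to fix $\varepsilon$, delete the small weights, and compare $Q$ with $\bar{\mathbb P}$. The characteristic function becomes the mean of $B\prod_c(1+z_c)$, where
$$1+z_c=\exp\Big\{\mathrm i\sum_{i\le m,\,g}\omega_{i,c,g}1\{|\omega_{i,c,g}|>\varepsilon\}\big\langle t_i,\phi\big((f_c^{(l-1)})_{\star g}\big)\big\rangle\Big\},\qquad\omega_{i,c,g}=C^{-1/\alpha}W^{(l)}_{i,c,g}.$$
The variable $z_c$ vanishes outside the event $D_c=\{\max_{i,g}|\omega_{i,c,g}|>\varepsilon\}$. This event has probability at most $\lambda/C$, for some $\lambda=\lambda(\varepsilon)$. By Lemma 1a), replacing the product by $\sum_{j<d}e_j(z)$ changes either mean by at most $(2\lambda)^d/d!$, once $k\ge dm|G_l|$.

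Fix $j$ distinct channels $c_1,\dots,c_j$. Let $\omega$ collect their weights $\omega_{i,c,g}$, let $D=D_{c_1}\cap\dots\cap D_{c_j}$, and let $Y$ collect their activations $\phi((f^{(l-1)}_c)_{\star g})$. Condition on $\omega$ and on the $m$ biases. Then $z_{c_1}\cdots z_{c_j}$ is a function of $Y$ that is bounded by $2^j$, has Lipschitz constant at most $A\|\omega\|$, and vanishes unless $D$ occurs.

Every coordinate of $q^{(l-1)}$ has a density, so $f\mapsto\phi(f_{\star g})$ is $q^{(l-1)}$-almost everywhere continuous. By the hypothesis at depth $l-1$, the conditional law of $Y$ is within bounded-Lipschitz distance $\delta_C\to0$ of its law under $\bar{\mathbb P}$. This is uniform in $Q$, in the channels and in the conditioning. Hence
$$\big|(E_Q-E_{\bar{\mathbb P}})[Bz_{c_1}\cdots z_{c_j}]\big|\le A\,E\big[1_D\min\{1,\delta_C(1+\|\omega\|)\}\big]=o(C^{-j}),$$
because $P(D)\le AC^{-j}$ and $P(D,\|\omega\|>u)\le Au^{-\alpha}C^{-j}$. Sum over the $\binom Cj$ choices of channels, let $C\to\infty$, and then let $d\to\infty$. ∎

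### Conclusion: L1 + L2 + L3

At depth $1$ every $k\to\infty$ is sufficient. If $k$ satisfies the hypotheses of Theorem 1 at depth $l\ge3$, then $k-j$ satisfies them at depth $l-1$, because $k_l^*-k_{l-1}^*\to\infty$. The theorem follows by induction on $l$. ∎

## SM A.1

Here we prove Theorem 1 for $\alpha=2$. Let $\tilde f$ be a second network with the same parameters, in which a polynomial $\pi_l$ replaces $\phi$ after layer $l$.

Under $\mathbb P$ and given the earlier layers, the pairs $(f_c^{(l)},\tilde f_c^{(l)})$ are iid centered Gaussian, with some covariance $\Sigma_C^{(l)}$. The matrix $\Sigma_C^{(l+1)}$ is an average of $C$ conditionally iid terms of polynomial growth in these pairs. Its conditional mean is continuous in $\Sigma_C^{(l)}$, since all variances are at least $2\sigma_b^2$. By induction, $\Sigma_C^{(l)}$ has bounded moments of all orders and converges in every $L^r$ to a deterministic matrix. Let $(Z^{(l)},\tilde Z^{(l)})$ be centered Gaussian with this covariance. Then
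$$E\|Z^{(l+1)}-\tilde Z^{(l+1)}\|^2=2\sigma_w^2\sum_gE\|\phi(Z^{(l)}_{\star g})-\pi_l(\tilde Z^{(l)}_{\star g})\|^2 .$$

We claim that the polynomials can be chosen to make this arbitrarily small, starting from $Z^{(1)}=\tilde Z^{(1)}$. First choose $\pi_l$ close to $\phi$ in $L^2$ of the sum of the laws of the entries of the $Z^{(l)}_{\star g}$. This is possible because that measure has exponential moments. Then, by induction, choose the earlier polynomials so that $\tilde Z^{(l)}$ is close to $Z^{(l)}$ in $L^2$. By joint Gaussianity they are close in every $L^r$, so their images under $\pi_l$ are close in $L^2$. This proves the claim.

Thus for any $\eta>0$ we can arrange that $\limsup_CE_{\mathbb P}\|f^{(L)}_c-\tilde f_c^{(L)}\|^2\le\eta$. The last bias cancels in this difference, so each term of the expanded square involves at most $k_L^*$ parameters. The bound therefore holds under $Q_C$ as well.

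Finally, $\tilde f^{(L)}$ is a polynomial of fixed degree in the parameters, and $k\to\infty$. Each of its moments is eventually the same under $Q_C$ and $\mathbb P$, and converges to a Gaussian moment. Hence $(\tilde f^{(L)}_c)_{c\le m}$ has the same weak limit under both laws. Letting $\eta\to0$ transfers (3) from $\mathbb P$ to $Q_C$. ∎

## SM A.2

From now on we assume H3. Put $Z_c=f^{(L-1)}_{c,p_{L-1}}$ and $v_c=W^{(L)}_{1,c,g_0}$, where $p_L$ reads $p_{L-1}$ through the offset $g_0$. Then
$$F:=f^{(L)}_{1,p_L}=C^{-1/\alpha}\sum_{c\le C}v_c\,\phi(Z_c)+X,\tag{7}$$
where $X$ collects the bias and the other offsets.

The classical parity construction shows that no fixed $k$ is sufficient, along any subsequence, if $\phi$ is bounded and not almost everywhere zero. Split the first term of (7) into $k+1$ blocks $X_1,\dots,X_{k+1}$ of nearly equal lengths. Let $Q$ have density $1+\prod_i\mathrm{sign}(X_i)$ with respect to $\mathbb P$. Any $k$ parameters miss all the $v_c$ of some block, so $Q\in\mathcal Q_C(k)$.

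Under $\mathbb P$ and given the hidden layers, $X,X_1,\dots,X_{k+1}$ are independent and Stable with bounded scales. By (3) at depth $L-1$ with $m=2$, the scales of the $X_i$ converge in probability to a positive constant. Also $E\sin|Y|>0$ for every nondegenerate symmetric Stable $Y$, because its density is decreasing on $(0,\infty)$. Hence
$$\big|E_Qe^{\mathrm iF}-E_{\mathbb P}e^{\mathrm iF}\big|=E_{\mathbb P}\Big[\cos X\prod_i\sin|X_i|\Big]$$
stays bounded away from zero. ∎

## SM B

Here we prove Theorem 2.

**The sign construction.** Let $\theta=(\theta_e)$ be the parameters of layers $1,\dots,L-1$, with law $\mathbb P$. Let $s_1,\dots,s_C$ be random signs, possibly dependent on $\theta$. Put $v_c=s_cV_c$, with $V_c$ as in (5). The $V_c$ and the other parameters of layer $L$ are independent of each other and of $(\theta,s)$. The resulting law belongs to $\mathcal Q_C(k)$ provided that
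$$E\Big[\prod_{c\in S}s_c\,\Big|\,(\theta_e)_{e\in H}\Big]=0\qquad\text{whenever }S\ne\emptyset\text{ and }|S|+|H|\le k.\tag{8}$$
Given $(\theta,s,V)$, the term $X$ in (7) is symmetric Stable, with scale bounded in terms of $\|\phi\|_\infty$. So $X$ is tight.

Fix a bounded smooth $\psi$ with $\psi(0)\ne0$, a number $\delta>0$, and $C$. We use the activation
$$\phi_M(y)=\psi(y)+\delta\sin(My),$$
and $o_P(1)$ refers to $M\to\infty$. All preactivations are tight uniformly in $M$. Call a family $(\xi_M)$ *nondegenerate* if $\lim_{u\to0}\limsup_MP(|\xi_M|\le u)=0$. Products of nondegenerate families are nondegenerate. We write $\theta_{-e}$ for $\theta$ without the coordinate $e$.

- **L4)** Let $y=(f^{(l)}_{c,p})_{c\le C}$ under $\mathbb P$, and let $U$ be uniform on $\mathbb T^C$ and independent of $y$. The laws of $(\psi(y),My\bmod2\pi)$ and $(\psi(y),U)$ can be coupled so that the first components differ by $o_P(1)$ and the second agree with probability $1-o(1)$. In particular, $\cos(My_c)$ and $\phi_M(y_c)$ are nondegenerate.
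- **L5)** For every $\eta>0$ and all large $M$, there is a random $\Theta\in\mathbb T^C$, defined jointly with $\theta\sim\mathbb P$, such that:
  1. $\Theta$ is within distance $\eta$ of $(MZ_c)_c\bmod2\pi$, with probability at least $1-\eta$;
  2. for every $e$ in layers $1,\dots,L-2$, $\Theta$ is uniform and independent of $\theta_{-e}$;
  3. for every $e$ in row $(L-1,c)$, $\Theta_c$ is uniform and independent of $(\theta_{-e},(\Theta_{c'})_{c'\ne c})$.

### Proof of L4

Let $U'$ be uniform on $[0,2\pi]^C$ and independent of $y$. The vector $y$ contains the bias vector as an independent summand, whose density does not depend on $M$. By continuity of translations in $L^1$, the laws of $y$ and $y+U'/M$ are at total variation distance $o(1)$.

Now $My+U'\bmod2\pi$ is uniform and independent of $y$, and $\psi(y+U'/M)=\psi(y)+o_P(1)$ by tightness. This gives the coupling. The last claim follows because $\cos U_c$ and $\sin U_c$ have atomless laws and are independent of $y$. ∎

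### Proof of L5

*Step 1: resampling on small boxes.* Fix $T\ge1$. For each $e$ in a layer $l\le L-1$, partition $\mathbb R$ into intervals of length $TM^{-(L-l)}$. Draw $\theta^0\sim\mathbb P$. Given $\theta^0$, draw the $\theta_e$ independently, each from its Stable law conditioned on the interval containing $\theta^0_e$. Then $\theta\sim\mathbb P$. Put
$$\tau_e=M^{L-l}(\theta_e-\theta_e^0),\qquad|\tau_e|\le T .$$
Stable densities are positive and continuous. Hence, given $\theta^0$, the law of $\tau_e$ is within total variation distance $o_P(1)$ of the uniform law on an interval of length $T$.

*Step 2: linearization.* We claim that for $l\le L-1$,
$$\Delta^{(l)}:=M^{L-l}\big(f^{(l)}(\theta)-f^{(l)}(\theta^0)\big)=\sum_{e\text{ in layers}\le l}\tau_eJ_e^{(l)}+o_P(1),\tag{9}$$
where the $J_e^{(l)}$ are the following functions of $\theta^0$. If $e$ is in row $(l,c)$, then $J_e^{(l)}$ vanishes outside channel $c$, and $J^{(l)}_{e,c}$ is the coefficient of $\theta_e$ in (1). If $e$ is in an earlier layer, then
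$$J^{(l)}_{e,c}=\delta C^{-1/\alpha}\sum_{c',g}W^{(l)}_{c,c',g}\Big(\cos\big(Mf^{(l-1)}_{c'}\big)\odot J^{(l-1)}_{e,c'}\Big)_{\star g}.\tag{10}$$
Everything here is evaluated at $\theta^0$. These variables are tight uniformly in $M$, and they do not depend on $T$.

For $l=1$, (9) is exact. Let $2\le l\le L-1$ and assume (9) for $l-1$. An entry $y$ of $f^{(l-1)}(\theta^0)$ moves by $h=M^{-(L-l+1)}\Delta$, where $\Delta$ is the corresponding entry of $\Delta^{(l-1)}$ and is tight. Taylor's formula gives
$$M^{L-l}\big(\phi_M(y+h)-\phi_M(y)\big)=\delta\cos(My)\Delta+O_P(M^{-1})+O_P(M^{-(L-l)}).$$
The first error comes from $\psi$, and the second from the second derivative of the sine. Padded entries do not move. Insert this in (1). The increments of the activations give (10), the increments of the parameters of layer $l$ give the other terms of (9), and products of two increments contribute $o_P(1)$. This proves (9).

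Taking $l=L-1$ and $a_e=(J^{(L-1)}_{e,c,p_{L-1}})_{c\le C}\in\mathbb R^C$, we obtain
$$MZ(\theta)=MZ(\theta^0)+\sum_e\tau_ea_e+o_P(1).\tag{11}$$

*Step 3: every parameter moves the phases.* Let $e$ be in row $(l,c)$. The entry $J^{(l)}_{e,c,p_l}$ is one of the following: the constant $1$; a nonzero input entry; the constant $C^{-1/\alpha}\psi(0)$; or $C^{-1/\alpha}\phi_M(y)$ for a preactivation $y$. By H3 and L4 it is nondegenerate.

Let $l<l'\le L-1$. By (10), given the layers of $\theta^0$ before $l'$, the entries $J^{(l')}_{e,c'',p_{l'}}$, $c''\in[C]$, are iid symmetric Stable. Their scale is at least
$$\sigma_w\delta C^{-1/\alpha}\Big|\cos\big(Mf^{(l'-1)}_{c,p_{l'-1}}\big)\,J^{(l'-1)}_{e,c,p_{l'-1}}\Big| .$$
Weight sharing causes no cancellation here, because at a fixed position each offset carries its own weight. By L4 and induction on $l'$, these scales and entries are nondegenerate.

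Let $\mathbb T_e=\mathbb T^C$ if $e$ is in layers $1,\dots,L-2$. If $e$ is in row $(L-1,c)$, let $\mathbb T_e$ be the $c$-th coordinate circle. Then $\tau_ea_e\bmod2\pi$ lies in $\mathbb T_e$. By the preceding two paragraphs, $\langle n,a_e\rangle$ is nondegenerate for every $n\in\mathbb Z^C$ that defines a nontrivial character of $\mathbb T_e$. By Step 1,
$$\big|E[e^{\mathrm i\tau_e\langle n,a_e\rangle}\mid\theta^0]\big|\le\frac2{T|\langle n,a_e\rangle|}+o_P(1).$$
By Weyl's criterion, the conditional law of $\tau_ea_e\bmod2\pi$ converges weakly, in probability, to the uniform law on $\mathbb T_e$, when $M\to\infty$ and then $T\to\infty$.

*Step 4: exact uniformity.* Partition $\mathbb T_e$ into small congruent cubes. Given $\theta^0$, couple the cube containing $\tau_ea_e$ maximally with a uniformly chosen cube, and let $U_e$ be a uniform point of the latter. Do this independently for all $e$.

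Given $\theta^0$, the pairs $(\theta_e,U_e)$ are independent, and $U_e$ is exactly uniform on $\mathbb T_e$. By Step 3, $U_e$ and $\tau_ea_e$ lie in the same cube with probability close to one, if $T$ and then $M$ are large. Define
$$\Theta=MZ(\theta^0)+\sum_eU_e\pmod{2\pi}.$$
Since the number of parameters is fixed, property 1 follows from (11). Properties 2 and 3 follow by conditioning on $\theta^0$ and on all pairs $(\theta_{e'},U_{e'})$ with $e'\ne e$. ∎

### Conclusion: L4 + L5

*Independence.* Let $s_0$ be an independent uniform sign, and apply the sign construction with
$$s_c=s_0\,\mathrm{sign}(\sin\Theta_c).$$
We check (8) for $k=k_L^*-1$. If $|S|=1$, the factor $s_0$ makes the conditional mean zero. If $S$ contains two channels, then $|H|<N_{L-2}+2R_{L-1}$. So $H$ omits a parameter of the first $L-2$ layers, or a parameter in the row of one of these two channels. Property 2 or 3 then makes the conditional mean zero.

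The same argument applies to every $S\ne\emptyset$ if $H$ omits a whole hidden layer. Since also $\theta\sim\mathbb P$, any $L-1$ layers have their law under $\mathbb P$.

*Divergence.* Each $\Theta_c$ is uniform. So for small $\eta$, property 1 gives $s_c=s_0\,\mathrm{sign}(\sin MZ_c)$ for all $c$, with probability close to one. By L4, for small $\eta$ and large $M$ the law of $s_0(F-X)$ is then arbitrarily close, in Prokhorov distance, to that of
$$C^{-1/\alpha}\sum_cV_c\,\mathrm{sign}(\sin U_c)\,\psi(Z_c)+\delta\,C^{-1/\alpha}\sum_cV_c|\sin U_c| ,$$
where $U$ is uniform on $\mathbb T^C$ and independent of $(V,Z)$.

Given $Z$, the first term is Stable with scale at most $\sigma_w\|\psi\|_\infty$, so it is tight uniformly in $C$ and $M$. The second term does not depend on $M$. It tends to infinity with $C$ by the law of large numbers; for $\alpha=1$ this uses $EV_c=\infty$. Given $n$, choose $C\in\mathcal C$ large, then $\eta$ small, then $M$ large. This gives $Q(|F|>n)>1-1/n$ for the activation $\phi_M$.

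*Genericity.* Let $O_n$ be the set of $\phi\in C_b(\mathbb R)$ for which there are $C\in\mathcal C$ with $C\ge n$, and a law $Q$ with the two independence properties above, such that $Q(|F|>n)>1-1/n$.

For fixed parameters, $F$ is continuous in $\phi\in C_b(\mathbb R)$. So $O_n$ is open by Fatou's lemma. The admissible functions $\psi$ are dense and $\|\phi_M-\psi\|_\infty\le\delta$, so $O_n$ is dense. By Baire's theorem, $\bigcap_nO_n$ is a dense $G_\delta$ set. ∎

The Corollary follows from Theorems 1 and 2, taking $\mathcal C=\{C:k(C)<k_L^*(C)\}$ when this set is infinite.

## SM C

Here we prove the lower bounds of Theorem 3. The upper bounds are in SM C.1. Throughout, $\phi$ is bounded and not almost everywhere constant.

Let $\mathcal F$ be generated by the first $L-2$ layers. A *witness* is a variable $r_c\in[-1,1]$, given for all $c$ by the same function of these layers and of row $(L-1,c)$, whose conditional mean given $\mathcal F$ and any $k$ entries of the row is zero.

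Given $\theta$, draw independent signs $s_c$ with means $r_c$, and apply the sign construction of SM B. The rows are independent given $\mathcal F$, so (8) holds. With $\rho=E[r_c\phi(Z_c)\mid\mathcal F]$, we have
$$F=\rho\,C^{-1/\alpha}\sum_cV_c+C^{-1/\alpha}\sum_cV_c\big(s_c\phi(Z_c)-\rho\big)+X .$$
Given $(\mathcal F,V)$, the middle term is centered with variance at most $\|\phi\|_\infty^2C^{-2/\alpha}\sum_cV_c^2$, so it is tight. By (5),
$$\rho\Lambda_C\overset p\to\infty\quad\Longrightarrow\quad F\overset p\to\infty.\tag{12}$$

**Splitting a row.** By (3) at depth $L-2$ with $m=2$, there is $a_0>0$ such that the event
$$\mathcal G=\Big\{\sum_{c'}\big|\phi(f^{(L-2)}_{c',p_{L-2}})\big|^\alpha\ge a_0C\Big\}\in\mathcal F$$
has probability tending to one. For $\phi=\mathrm{sign}$ it has probability one. Outside $\mathcal G$ we set $r_c=0$.

Let $n=o(C)$. On $\mathcal G$, and for large $C$, choose greedily $n$ disjoint groups of channels, each contributing between $a_0C/(2n)$ and $a_0C/n$ to this sum. This gives
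$$Z_c=X_0+X_1+\dots+X_n,$$
where the $X_i$ use disjoint parts of the row. Given $\mathcal F$, they are independent, with $X_i\sim\mathrm{St}(\alpha,\sigma_i)$, $\sigma_b\le\sigma_0\le A$, and $a/n\le\sigma_i^\alpha\le A/n$ for $i\ge1$. In the constructions of witnesses below, expectations are conditional on $\mathcal F$.

### Proof of i)

Fix $k$ and take $n=k+1$. Let $E_i$ integrate out $X_i$, and put
$$\Phi=\prod_{i=1}^n(\mathrm{Id}-E_i)\,\phi(Z_c),\qquad r_c=\frac{\Phi}{2^n\|\phi\|_\infty}.$$
Any $k$ entries of the row miss some group, so $r_c$ is a witness. The operator defining $\Phi$ is an orthogonal projection, so $\rho=E\Phi^2/(2^n\|\phi\|_\infty)$.

Suppose that $\Phi=0$. Then $\phi(x_0+\dots+x_n)$ is almost everywhere a sum of bounded functions, each free of one of $x_1,\dots,x_n$. Applying $\partial_1\cdots\partial_n$ in the sense of distributions gives $\phi^{(n)}=0$. A bounded $\phi$ is then almost everywhere constant, which is excluded.

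So $E\Phi^2>0$. It is continuous in the scales, which range over a compact subset of $(0,\infty)^{n+1}$. Thus, on $\mathcal G$, $\rho$ is bounded below by a positive constant depending on $k$. By (12), $F$ diverges for every fixed $k$. A diagonal choice gives a sequence $k\to\infty$ for which it still diverges. ∎

### A quantitative witness

Let $\|\phi\|_\infty=1$, $k=o(C)$ and $n=4k$. Take $t=A_1k^{1/\alpha}$, with $A_1$ so large that $\kappa_i:=Ee^{\mathrm itX_i}\le1/4$ for $i\ge1$. Consider the polynomial
$$e^{\mathrm itX_0}\prod_{i=1}^n\big(\kappa_i+z(e^{\mathrm itX_i}-\kappa_i)\big)=\sum_{j=0}^n\Phi_jz^j .$$
At $z=1$ it equals $e^{\mathrm itZ_c}$. On $|z|=1/8$ its modulus is at most $2^{-n}$. Cauchy's estimate gives $|\Phi_j|\le8^j2^{-4k}$, so $|\sum_{j\le k}\Phi_j|\le2^{1-k}$.

For $j>k$, every term of $\Phi_j$ contains centered factors from more than $k$ groups. Hence $r_c=\frac12\mathrm{Im}\sum_{j>k}\Phi_j$ is a witness, and on $\mathcal G$
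$$\rho\ge\tfrac12E[\sin(tZ_c)\phi(Z_c)]-2^{-k}.\tag{13}$$

### Proof of the lower bound in ii)

It suffices to contradict (3), along every subsequence, for $k=\lceil A_2\Lambda_C^\alpha\rceil$ with $A_2$ arbitrary. Note that $k\to\infty$ and $k=o(C)$.

For $\phi=\mathrm{sign}$, the conditional law of $Z_c$ is a fixed Stable law, with density $h_0$ say. Integration by parts and the Riemann–Lebesgue lemma give
$$E[\sin(tZ_c)\,\mathrm{sign}(Z_c)]\sim2h_0(0)/t .$$
By (13), $\rho\ge a/\Lambda_C$ for large $C$. Scale $r_c$ down so that $\rho=a/\Lambda_C$ exactly.

The variables $s_c\,\mathrm{sign}(Z_c)$ are then iid signs with mean $\rho$. The conditional scale of $X$ is deterministic, so $X$ is independent of them and of $V$. By (5),
$$Ee^{\mathrm iu(F-X)}=\Big(e^{-\sigma_w^\alpha|u|^\alpha/C}+\mathrm i\rho\,E\sin(uC^{-1/\alpha}V_1)\Big)^C\to e^{-\sigma_w^\alpha|u|^\alpha+\mathrm ia\mu u}.$$
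Thus $F$ converges to its limit under $\mathbb P$ shifted by $a\mu\ne0$. ∎

### Proof of the lower bound in iii)

Let $\sigma\in[\sigma_b,A]$ be the conditional scale of $Z_c$. From the identity
$$\tanh z=\int_0^\infty\frac{\sin(uz)}{\sinh(\pi u/2)}\,\mathrm du\tag{14}$$
we get, for $t\ge1$,
$$E[\sin(tZ_c)\tanh Z_c]=\int_0^\infty\frac{e^{-\sigma^\alpha|t-u|^\alpha}-e^{-\sigma^\alpha(t+u)^\alpha}}{2\sinh(\pi u/2)}\,\mathrm du\ge ae^{-\pi t/2}.$$
For the inequality, note that the integrand is nonnegative and keep only $u\in[t,t+1]$.

Take $k=\lceil a_1(\log C)^\alpha\rceil$, with $a_1$ so small that $e^{-\pi t/2}\ge\Lambda_C^{-1/2}$ for large $C$. Since $\alpha>1$, we have $2^{-k}=o(\Lambda_C^{-1/2})$. By (13) and (12), $F$ diverges. ∎

## SM C.1

Here we prove the upper bounds in Theorem 3 ii) and iii), where $L=3$. By Theorem 1, every diverging sequence is sufficient at depth $2$. By L3, it remains to prove (6) for $l=3$.

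If $Y_c$ is a padded entry, it is constant and Lemma 1b) applies. Otherwise $Y_c=\phi(Z_c)$, where we now write $Z_c=f^{(2)}_{c,p'}$ for an arbitrary $p'\in I_2$. For $\varepsilon\le1$, (4) gives
$$\sum_cE|w_c|\le A\Lambda_C,\qquad\sum_cEw_c^2\le A\varepsilon^{2-\alpha}.$$

**Low frequencies.** Let $Q'\in\mathcal Q_C(k-2)$ and $c\ne c'$. Write $uZ_c+u'Z_{c'}=\sum_{j=0}^C\xi_j$, where $\xi_0$ contains the biases and $\xi_j$ is the contribution of channel $j$ of layer $1$. The $\xi_j$ are symmetric and depend on disjoint sets of at most $R_1+2|G_2|$ parameters. Moreover,
$$\sum_jE\min(1,\xi_j^2)\le A(|u|^\alpha+|u'|^\alpha).$$
Put $T=a_2k^{1/\alpha}$ with $a_2$ small. Parts c) and b) of Lemma 1 give, for large $k$ and $|u|,|u'|\le T$,
$$\big|(E_{Q'}-E_{\mathbb P})e^{\mathrm i(uZ_c+u'Z_{c'})}\big|\le e^{-ak},\qquad E_{Q'}\sin^2(uZ_c)\le A|u|^\alpha.\tag{15}$$
For $0<u,u'\le T$ it follows that
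$$\big|(E_{Q'}-E_{\mathbb P})[\sin(uZ_c)\sin(u'Z_{c'})]\big|\le\min\{e^{-ak},A(uu')^{\alpha/2}\}\le Ae^{-ak/2}(uu')^{\alpha/4}.$$

Let $h(z)=\int_0^T\nu(u)\sin(uz)\,\mathrm du$, where $|\nu(u)|\le A/u$ and $\|h\|_\infty\le A$. Integrating the last bound, and decreasing $a$, gives
$$\big|(E_{Q'}-E_{\mathbb P})[h(Z_c)h(Z_{c'})]\big|\le Ae^{-ak}.$$
Now let $Q\in\mathcal Q_C(k)$. Condition on the weights defining $w_c$ and $w_{c'}$, and use $E[w_cw_{c'}]=0$. This gives
$$E_Q\Big(\sum_cw_ch(Z_c)\Big)^2\le A\varepsilon^{2-\alpha}+A\Lambda_C^2e^{-ak}.\tag{16}$$
The last term tends to zero under the hypothesis of either ii) or iii).

**High frequencies.** Conditioning on one weight gives
$$E_Q\Big|\sum_cw_c(\phi-h)(Z_c)\Big|\le A\Lambda_C\sup_{Q',c}E_{Q'}|(\phi-h)(Z_c)|.\tag{17}$$

For $\phi=\tanh$, take $\nu(u)=1/\sinh(\pi u/2)$. By (14), $\|\phi-h\|_\infty\le Ae^{-\pi T/2}$. So (17) tends to zero when $k$ is at least a large multiple of $(\log C)^\alpha$.

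For $\phi=\mathrm{sign}$, take $\nu(u)=2\chi(u/T)/(\pi u)$, where $\chi$ is smooth, even, supported in $[-1,1]$, and $\chi(0)=1$. Then $h(z)=h_1(Tz)$, where $h_1$ is odd and $h_1'$ is a Schwartz function with integral $2$. Hence $|\phi(z)-h(z)|\le A(1+T|z|)^{-2}$.

The inequality of Esseen (1968) states that every real random variable $Z$ satisfies
$$\sup_yP(|Z-y|\le1/T)\le\frac AT\int_{-T}^T|Ee^{\mathrm iuZ}|\,\mathrm du .$$
We have $|E_{\mathbb P}e^{\mathrm iuZ_c}|\le e^{-\sigma_b^\alpha|u|^\alpha}$. So by (15), under $Q'$ the right side for $Z_c$ is at most $A(1/T+e^{-ak})\le A/T$. Summing over intervals of length $1/T$ gives $E_{Q'}|(\phi-h)(Z_c)|\le A/T$. Thus (17) is at most $A\Lambda_Ck^{-1/\alpha}$, which tends to zero when $k/\Lambda_C^\alpha\to\infty$.

In both cases (16) and (17) yield (6). This completes the proof of Theorem 3. ∎
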